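\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}

\title{One Half-Space per Convex Obstacle: Horizon-Free Near-Convexity of\\ CVaR and EVaR Keep-Out Sets under Independent Bounded Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the set of positions that a coherent risk constraint forbids when a linear system with affine disturbance feedback must avoid a randomly translating convex obstacle. For discrete noise, this set is defined by exponentially many scenarios. We prove that for conditional value-at-risk (CVaR), entropic value-at-risk (EVaR), and arbitrary independent bounded disturbances, it is convex up to an enlargement of the obstacle by a constant times the largest effect of a single disturbance. The constant, which we do not compute, depends only on the workspace dimension. It does not depend on the horizon, the distributions, the confidence level, or the risk tolerance. Up to this margin, one half-space per obstacle and time step is therefore lossless. The proof rests on a theorem of independent interest: every sum of independent random vectors in $\R^d$ with supports of diameter at most $r$ is, under a suitable coupling, almost surely within $O_d(r)$ of an explicit log-concave vector. We also determine exactly which coherent distortion risk measures keep convex obstacles convex under log-concave noise. Total variation risk does not, and we show that it can require a margin linear in the horizon.
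\end{abstract}
\end{frontmatter}

\section{Introduction}

A robot that moves among other agents is uncertain both about its own motion and about theirs. Model predictive control (MPC) handles this by predicting the uncertainty over a horizon and constraining its effect on safety. Chance constraints limit the probability of a collision~\cite{blackmore}. Coherent risk measures~\cite{artzner,majumdar} also account for its severity.

Constraints on the coherent risk of the penetration depth were used with CVaR in~\cite{hakobyan} and with EVaR in~\cite{dixitECC}. In~\cite{dixit}, Dixit, Ahmadi, and Burdick treated general coherent risk measures, discrete process noise, and disturbance feedback. Their exact formulation attaches binary variables to every noise scenario, so its size is exponential in the horizon. They recover tractability with an $\ell_1$ bound on the accumulated disturbance, whose conservatism can grow linearly with the horizon. They also suggest half-space approximations as a way to remove the binary variables. Separating hyperplanes are used in stochastic MPC in~\cite{blackmore,nair}. More recent work studies closed-loop satisfaction of risk constraints~\cite{schiessl} and semidefinite relaxations of obstacle avoidance~\cite{gramlich,graesdal}. These works do not bound what a half-space loses relative to the exact risk constraint.

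This loss is governed by how far the forbidden set is from being convex. For log-concave noise, Pr\'ekopa's theorem~\cite{prekopa} shows that the positions with high collision \emph{probability} form a convex set, a fact used for planning in~\cite{vinod}. Two things prevent us from applying this to the setting of~\cite{dixit}. Discrete noise is not log-concave. Moreover, a coherent risk measure is convex in the loss, whereas we need the risk to be quasi-concave in the position.

This paper resolves both difficulties. First, we show that a sum of independent vectors in $\R^d$, each with support of diameter at most $r$, is within $\kappa_d r$ of a log-concave vector \emph{with probability one}, where $\kappa_d$ depends only on $d$ (Theorem~\ref{thm:coupling}). The summands need not be identically distributed, and the covariance is arbitrary. Second, we characterize the coherent distortion risk measures that preserve convexity under log-concave noise, and give a sufficient condition for g-entropic measures (Theorem~\ref{thm:risk}). CVaR and EVaR qualify, and total variation risk does not. For the qualifying measures, independent bounded noise, and translating convex obstacles, it follows that one half-space per obstacle and time step is lossless up to a margin $2\kappa_d r$ (Theorem~\ref{thm:mpc}). Here $r$ bounds the effect of a single disturbance.

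The closest relatives of Theorem~\ref{thm:coupling} that we know are Gaussian approximations with a horizon-free error, due to Zaitsev~\cite{zaitsev}, Rio~\cite{rio}, and Bonis~\cite{bonis}. These control the error in mean, or outside an event of small probability. No Gaussian approximation of a bounded sum can hold almost surely, and almost sure control is what makes our margin uniform in the confidence level and the tolerance. The Shapley--Folkman--Starr theorem~\cite{starr} says that the \emph{support} of the sum is nearly convex, and Theorem~\ref{thm:coupling} is a counterpart for its \emph{distribution}. Related convexity results are known for convolution powers of certain lattice distributions~\cite{odlyzko} and for the discrete cube~\cite{ollivier}. Our log-concave density is the saddlepoint approximation~\cite{daniels} without its prefactor. Our way of obtaining a bounded coupling from a gradient estimate is in the spirit of~\cite{sodin}.

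Section~\ref{sec:prelim} reviews risk measures and log-concavity, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the main results. Section~\ref{sec:examples} gives examples that show their limits, and Section~\ref{sec:conclusions} concludes. The longer proofs are in the Appendix.

\textbf{Notation: } We write $|\cdot|$ for the Euclidean norm, $\B$ for the closed unit ball, and $F^b=F+b\B$ for the enlargement of a set $F$. The order $\preceq$ is the semidefinite order, and $f^*$ is the convex conjugate of $f$. A convex body is a compact convex set with nonempty interior. The \emph{spread} of a random vector is the diameter of its support.

\section{Preliminaries}\label{sec:prelim}

\begin{defn}[Coherent risk measure~\cite{artzner}]
A functional $\rho$ on bounded random costs is coherent if it is monotone, subadditive, and positively homogeneous, and satisfies $\rho(X+c)=\rho(X)+c$ for $c\in\R$.
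\end{defn}

All risk measures in this paper are coherent and depend only on the law of the cost. The confidence level is $\alpha\in(0,1)$.

\subsection{Distortion risk measures}
Let $\psi:[0,1]\to[0,1]$ be concave and nondecreasing, with $\psi(0)=0$ and $\psi(1)=1$. A jump at $0$ is allowed. For $X\ge0$, the associated coherent risk measure is
\begin{equation}\label{eq:distortion}
\rho_\psi(X)=\int_0^\infty\psi\big(\Prob(X>t)\big)\,dt.
\end{equation}
CVaR has $\psi(p)=\min\{1,p/(1-\alpha)\}$. The total variation risk used in~\cite{dixit} is $\mathrm{TVD}=\alpha\operatorname{ess\,sup}+(1-\alpha)\mathrm{CVaR}$. It has $\psi(p)=\min\{1,\alpha+p\}$ for $p>0$.

\subsection{g-entropic risk measures}
Let $g$ be closed and convex, with $g(1)=0$ and $g=+\infty$ on the negative reals. We use the g-entropic risk measure with divergence level $\beta\geq 0$ in its primal form~\cite{ahmadi},
\begin{equation}\label{eq:gentropic}
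\mathrm{ER}_{g,\beta}(X)=\inf_{z>0,\ s\in\R}z\big[s+\beta+\E\,g^*(X/z-s)\big].
\end{equation}
EVaR has $g^*(x)=e^{x-1}$ and $\beta=-\ln(1-\alpha)$. CVaR has $g^*(x)=x_+/(1-\alpha)$ and $\beta=0$.

\subsection{Log-concavity}
A random vector $L$ is log-concave if
\[
\Prob\big(L\in(1-\lambda)F_0+\lambda F_1\big)\ge\Prob(L\in F_0)^{1-\lambda}\,\Prob(L\in F_1)^\lambda
\]
for all compact, or equivalently all open, sets $F_0,F_1$ and all $\lambda\in(0,1)$. Vectors with log-concave densities have this property, as do sums of independent log-concave vectors. Integrating out variables preserves log-concavity of a function~\cite{prekopa,borell}.

We also use the following endpoint case of the Borell--Brascamp--Lieb inequality~\cite{borell,bl}. Let $f_0,f_1,f\ge0$ be integrable on $\R$, and suppose that
\[
f\big((1-\lambda)t_0+\lambda t_1\big)\ge\Big(\frac{1-\lambda}{f_0(t_0)}+\frac{\lambda}{f_1(t_1)}\Big)^{-1}
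\quad\text{whenever } f_0(t_0)f_1(t_1)>0.
\]
Then $\int f\ge\min\{\int f_0,\int f_1\}$.

\section{Problem Statement}\label{sec:problem}

Consider a linear system with an affine disturbance feedback policy,
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+D\delta_k,\qquad y_k=Cx_k\in\R^d,\qquad u_k=\eta_k+\sum_{i<k}K_{k,i}\delta_i,
\end{equation}
where $x_0$ is the measured state. The position can be written as $y_k=\bar y_k+\sum_{i<k}\Phi_{k,i}\delta_i$. The nominal position $\bar y_k$ is affine in $\eta$, and the responses $\Phi_{k,i}$ are affine in $K$.

Obstacle $l$ has the shape of a convex body $\Ob_l\subset\R^d$. At time $k$ it occupies
\[
a_{l,k}+\sum_{i<k}v_{l,k,i}+e_{l,k}+R_{l,k}\Ob_l.
\]
Here $a_{l,k}$ is its nominal position, $v_{l,k,i}$ is the effect of its $i$th random move, $e_{l,k}$ is a sensing error, and $R_{l,k}$ is a random rotation. Fix $r>0$ and $r_0\ge0$.

\begin{assumption}[Independent noise]\label{as:noise}
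For each $l$ and $k$, the variables $(\delta_i)_{i<k}$, $(v_{l,k,i})_{i<k}$, $e_{l,k}$, and $R_{l,k}$ are mutually independent. Each $\delta_i$ is bounded, each $v_{l,k,i}$ has spread at most $r$, and $e_{l,k}$ is log-concave (possibly zero).
\end{assumption}

\begin{assumption}[Rotations]\label{as:rot}
Almost surely, $|R_{l,k}o-o|\le r_0$ for all $o\in\Ob_l$.
\end{assumption}

Purely translating obstacles have $r_0=0$. Large rotations are discussed in Remark~\ref{rmk:modes}.

Let $\Pi_r$ be the set of policies $(\eta,K)$ for which every $\Phi_{k,i}\delta_i$ has spread at most $r$. Thus $r$ bounds the effect of \emph{one} disturbance. For example, a stabilizing state feedback $F$ has $\Phi_{k,i}=C(A+BF)^{k-i-1}D$, so with identically distributed noise a single $r$ serves all horizons.

The distance to the safe set, or penetration depth, is $\zeta(y,\Ob)=\operatorname{dist}(y,\R^d\setminus\Ob)$. It is 1-Lipschitz in $y$, concave on $\Ob$, and increasing in $\Ob$. Translating an inscribed ball shows that
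\begin{equation}\label{eq:shift}
|y-y'|\le b\quad\Longrightarrow\quad\zeta(y,\Ob)\le\zeta(y',\Ob^b).
\end{equation}
Put $W_{l,k}=\sum_{i<k}(\Phi_{k,i}\delta_i-v_{l,k,i})$. For the obstacle enlarged by $b\ge0$ and a tolerance $\epsilon_l\ge0$, the risk and the \emph{keep-out set} are
\begin{equation}\label{eq:risk}
\varrho_{l,k}(y;b)=\rho\big[\zeta\big(y+W_{l,k}-e_{l,k}-a_{l,k},\,R_{l,k}\Ob_l^b\big)\big],\qquad
\mathcal R_{l,k}(b)=\{y:\varrho_{l,k}(y;b)>\epsilon_l\}.
\end{equation}

\begin{problem}\label{prob}
Given a horizon $N$, a cost $J$, and a set $\Pi\subset\Pi_r$ of policies that satisfy the state, control, and terminal constraints, compute
\begin{equation}\label{eq:mpc}
J^*(b)=\inf_{(\eta,K)\in\Pi}\big\{J(\eta,K):\ \bar y_k\notin\mathcal R_{l,k}(b)\ \text{for all } l \text{ and } 1\le k\le N\big\}
\end{equation}
for $b=0$.
\end{problem}

We need no assumptions on $J$ or on the other constraints. If each disturbance takes $J_\delta$ values, then~\eqref{eq:risk} involves at least $J_\delta^k$ scenarios. The keep-out set need not be convex, or even connected.

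\section{Risk-Constrained Planning with Half-Spaces}\label{sec:main}

We proceed in three steps. We replace the accumulated noise by a log-concave vector, identify risk measures whose keep-out sets are then convex, and combine the two to reformulate Problem~\ref{prob}.

\subsection{Log-Concave Constraint Tightening}

\begin{thm}[Log-concave coupling]\label{thm:coupling}
For every $d$ there is a constant $\kappa_d$ with the following property. Let $W$ be a finite sum of independent random vectors in $\R^d$, each of spread at most $r$. Then $W$ can be coupled with a log-concave vector $\widetilde W$ so that
\[
|W-\widetilde W|\le\kappa_d\,r\qquad\text{almost surely}.
\]
One can take the density of $\widetilde W$ proportional to $e^{-\Lambda^*}$, where
\begin{equation}\label{eq:cgf}
\Lambda(\theta)=\ln\E e^{\theta\cdot W}+12\sum_{j=1}^d\ln\frac{\sinh(r\theta_j/2)}{r\theta_j/2}
\end{equation}
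and the $\theta_j$ are coordinates in an orthonormal eigenbasis of the covariance of $W$.
\end{thm}
\begin{proof}
See Appendix A.
\end{proof}

The first term of~\eqref{eq:cgf} is a sum with one term per disturbance, so $\widetilde W$ is described without enumerating scenarios. Let $\widetilde\varrho_{l,k}$ be the risk~\eqref{eq:risk} with $W_{l,k}$ replaced by $\widetilde W_{l,k}$, taken independent of $(e_{l,k},R_{l,k})$.

\begin{lem}[Tightened safety constraint]\label{lem:tighten}
Under Assumption~\ref{as:noise}, for every policy in $\Pi_r$, every law-invariant coherent $\rho$, and every $y$,
\[
\varrho_{l,k}(y;0)\le\widetilde\varrho_{l,k}(y;\kappa_dr)\le\varrho_{l,k}(y;2\kappa_dr).
\]
\end{lem}
\begin{proof}
Realize the coupling independently of $(e_{l,k},R_{l,k})$. Apply~\eqref{eq:shift} twice and use the monotonicity of $\rho$.
\end{proof}

\begin{rmk}
Theorem~\ref{thm:coupling} also extends Pr\'ekopa's theorem on joint chance constraints beyond log-concave noise. For a closed convex set $\mathcal X$, the set $\{y:\Prob(y+\widetilde W\in\mathcal X^{\kappa_dr})\ge\alpha\}$ is convex. Hence, for every $\alpha$,
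\[
\operatorname{conv}\{y:\Prob(y+W\in\mathcal X)\ge\alpha\}\subset\{y:\Prob(y+W\in\mathcal X^{2\kappa_dr})\ge\alpha\}.
\]
\end{rmk}

\subsection{Risk Measures that Preserve Convexity}

\begin{defn}
A risk measure $\rho$ \emph{preserves convexity} if $y\mapsto\rho[\zeta(y+L,\Ob)]$ is quasi-concave for every dimension, every convex body $\Ob$, and every log-concave vector $L$.
\end{defn}

\begin{thm}\label{thm:risk}
\begin{enumerate}
\item[(a)] The distortion risk measure~\eqref{eq:distortion} preserves convexity if and only if $s\mapsto1/\psi(e^{-s})$ is convex on $[0,\infty)$.
\item[(b)] The g-entropic risk measure~\eqref{eq:gentropic} preserves convexity if $g^*$ is finite and its right derivative is log-concave.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix B.
\end{proof}

\subsubsection{CVaR}
Here $1/\psi(e^{-s})=\max\{1,(1-\alpha)e^s\}$ is convex, so CVaR preserves convexity at every level. The property is not closed under mixtures. Differentiating twice shows that $(1-\lambda)\E+\lambda\,\mathrm{CVaR}$, with $0\le\lambda<1$, has it exactly when $\lambda\le(1-\alpha)/(2-\alpha)$.

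\subsubsection{EVaR}
The function $(g^*)'(x)=e^{x-1}$ is log-concave, so EVaR preserves convexity at every level. The same holds for the power divergences $g(x)=(x^p-1)/p$ with $p>1$, for which $(g^*)'(x)=x_+^{1/(p-1)}$.

\subsubsection{Total variation risk}
Here $1/\psi(e^{-s})$ is nondecreasing, bounded, and not constant. It is therefore not convex, and TVD does not preserve convexity.

\subsection{Half-Space Reformulation of the MPC Optimization}

Set $b=2\kappa_dr+2r_0$ and define
\[
\mathcal C_{l,k}=\Big\{y:\ \rho\big[\zeta\big(y+\widetilde W_{l,k}-e_{l,k}-a_{l,k},\,\Ob_l^{b/2}\big)\big]>\epsilon_l\Big\}.
\]
This set depends on the gains $K$ but not on $\eta$. Consider the problem
\begin{equation}\label{eq:hs}
J^{\mathrm{hs}}=\inf_{(\eta,K)\in\Pi,\ |n_{l,k}|=1}\Big\{J(\eta,K):\ n_{l,k}\cdot\bar y_k\ge\sup_{y\in\mathcal C_{l,k}}n_{l,k}\cdot y\ \text{ for all } l,k\Big\}.
\end{equation}
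For fixed gains and normals, each obstacle contributes one linear inequality in $\eta$ per time step.

\begin{thm}[Horizon-free near-convexity]\label{thm:mpc}
Let Assumptions~\ref{as:noise} and~\ref{as:rot} hold, and let $\rho$ preserve convexity, as CVaR and EVaR do at every confidence level. For every policy in $\Pi_r$, every horizon, and all tolerances $\epsilon_l\ge0$, the sets $\mathcal C_{l,k}$ are open and convex, and
\begin{equation}\label{eq:sandwich}
\mathcal R_{l,k}(0)\subset\mathcal C_{l,k}\subset\mathcal R_{l,k}(b),\qquad b=2\kappa_dr+2r_0.
\end{equation}
Every policy feasible for~\eqref{eq:hs} is feasible for Problem~\ref{prob}. Every policy feasible for~\eqref{eq:mpc} with margin $b$ is feasible for~\eqref{eq:hs}. In particular,
\[
J^*(0)\le J^{\mathrm{hs}}\le J^*(b).
\]
\end{thm}
\begin{proof}
Drop the indices. The vector $\widetilde W-e$ is log-concave, so $\mathcal C$ is convex. It is open because the risk is 1-Lipschitz in $y$. Assumption~\ref{as:rot} gives $R\Ob\subset\Ob^{r_0}$ and $\Ob^{b-r_0}\subset R\Ob^b$. With $Y=y+W-e-a$ and $\widetilde Y=y+\widetilde W-e-a$, Theorem~\ref{thm:coupling} and~\eqref{eq:shift} give, almost surely,
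\[
\zeta(Y,R\Ob)\le\zeta(Y,\Ob^{r_0})\le\zeta(\widetilde Y,\Ob^{b/2})\le\zeta(Y,\Ob^{b-r_0})\le\zeta(Y,R\Ob^b).
\]
Applying $\rho$ proves~\eqref{eq:sandwich}. By the separation theorem, $\bar y_k$ lies outside the open convex set $\mathcal C$ exactly when some unit normal satisfies the inequality in~\eqref{eq:hs}. The remaining claims follow.
\end{proof}

The normals can also be restricted to a finite list.

\begin{proposition}[Number of binary variables]
In the setting of Theorem~\ref{thm:mpc}, fix the gains and let $e_{l,k}=0$ and $r_0=0$. There is a polytope $P_{l,k}$, possibly empty, with
\[
\mathcal R_{l,k}(0)\subset\operatorname{int}P_{l,k}\subset\mathcal R_{l,k}(b+r)
\]
and with $O_d\big((k+\operatorname{diam}\Ob_l/r)^{(d-1)/2}\big)$ facets.
\end{proposition}
\begin{proof}
By~\eqref{eq:sandwich}, $\operatorname{diam}\mathcal C_{l,k}\le\operatorname{diam}\Ob_l+2b+2kr$. Dudley's theorem~\cite{dudley} states that a convex body of diameter $T$ is contained in a polytope at Hausdorff distance at most $t$ with $O_d((1+T/t)^{(d-1)/2})$ facets. If $\mathcal C_{l,k}$ is nonempty, apply this to its closure with $t=r/2$, and use~\eqref{eq:shift}.
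\end{proof}

A big-M encoding of $\bar y_k\notin\operatorname{int}P_{l,k}$ uses one binary variable per facet. For a fixed obstacle and fixed $r$, this is $O(\sqrt k)$ variables in the plane and $O(k)$ in space, however many values the disturbances take.

\begin{rmk}[Large rotations and multimodal motion]\label{rmk:modes}
Suppose, as in~\cite{dixit}, that the pose $(R,a)$ takes finitely many arbitrary values $(R^j,a^j)$ with probabilities $p_j$, independently of the other noise. Lemma~\ref{lem:tighten} still holds with the same proof, and its margin does not involve $r_0$. For $\rho$ as in Theorem~\ref{thm:risk}(b), the tightened risk equals
\[
\inf_{z>0,\,s}z\Big[s+\beta+\sum_jp_jF_j(y)\Big],\qquad F_j(y)=\E\,g^*\big(\zeta(y+\widetilde W-e-a^j,R^j\Ob^{\kappa_dr})/z-s\big).
\]
Each $F_j$ is quasi-concave by Appendix B. Once $(z,s)$ and an upper bound on each $F_j$ are chosen, the planner must avoid one convex set per pose.
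\end{rmk}

\section{Examples}\label{sec:examples}

Throughout this section $e=0$ and $r_0=0$, and $S_N$ is a sum of $N$ independent uniform signs.

\subsection{Size of the margin}
A margin of order $r$ is necessary. Let $W$ be uniform on $\{-r/2,r/2\}^d$, let $\Ob=t\B$, and let $\epsilon=0$. For CVaR and EVaR, the keep-out set contains all vertices of the cube. It contains the center only after the obstacle is enlarged by at least $r\sqrt d/2-t$. Letting $t\to0$ shows that $\kappa_d\ge\sqrt d/4$. A nondegenerate Gaussian cannot replace $\widetilde W$ here, since its keep-out set would be all of $\R^d$.

\subsection{Comparison with $\ell_1$ tightening}
Let $d=1$, $W=S_N$, and $\Ob=[0,4N]$, and use CVaR with fixed $\alpha$ and fixed $\epsilon>0$. The $\ell_1$ tightening of~\cite{dixit} keeps the nominal position at distance at least $N-\epsilon$ from the obstacle. By Hoeffding's inequality,
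\[
\varrho(-t-b;b)\le\frac{Ne^{-t^2/(2N)}}{1-\alpha}\qquad(t\ge0).
\]
The half-space constraint of Theorem~\ref{thm:mpc} therefore permits a distance $O(\sqrt{N\ln N})$.

\subsection{Total variation risk}
The restriction on $\rho$ in Theorem~\ref{thm:mpc} cannot be dropped.

\begin{proposition}
Let $\rho=\mathrm{TVD}$, $W=(S_N,0)$, and $\Ob=[0,4N]^2$. For all large $N$ there is a tolerance $\epsilon>0$ for which $\operatorname{conv}\mathcal R(0)\subset\mathcal R(b)$ forces $b\ge\alpha(1-\alpha)N/8-2$.
\end{proposition}
\begin{proof}
Put $h=\alpha N/4$ and $\epsilon=h-1$. At $(N/2,h)$, the depth is at most $h$ and equals $h$ with probability tending to one, so the risk is $h$ for large $N$. At $(-3N/4,N/4)$, the largest depth is $N/4$, so the risk is at least $h$. Both points lie in $\mathcal R(0)$.

At their midpoint, the depth is at most $(1+\alpha)N/8$ and vanishes unless $S_N>N/8$. The risk there is at most $(1+\alpha)h/2+Ne^{-N/128}$. Enlarging the convex obstacle by $b$ raises the risk by at most $b$. Hence $b\ge(1-\alpha)h/2-2$ for large $N$.
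\end{proof}

\section{Conclusions}\label{sec:conclusions}

Sums of independent bounded disturbances are log-concave up to a displacement of the order of one disturbance. For CVaR, EVaR, and translating convex obstacles, the exponentially many scenarios of the exact risk constraint therefore describe a single convex keep-out set, up to a margin that does not grow with the horizon.

The result is structural, and several questions remain. We have not computed $\kappa_d$, and a numerical implementation with certified safety would need a good value for it. Problem~\eqref{eq:hs} is not jointly convex in the gains and the normals, so the planner must still choose how to pass each obstacle. Our statements concern the optimization solved at each sampling instant, and we make no claim about recursive feasibility. Finally, it would be useful to extend Theorem~\ref{thm:coupling} to weakly dependent disturbances.

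\appendix

\section{Proof of Theorem~\ref{thm:coupling}}

We bound the difference between the integrals of a test function $f$ under the two laws by a weighted integral of $|\nabla f|$. Exponential tilting gives such a bound with an additional term in $|f|$. We remove that term one coordinate at a time, and then deduce the coupling.

\subsection{Normalization and weights}

Scale so that $r=1$, center $W$, and choose coordinates in which its covariance is diagonal with nonincreasing entries. Add to $W$ twelve independent vectors uniform on $[-\frac12,\frac12]^d$, counting their coordinates as separate summands. This moves $W$ by at most $6\sqrt d$, adds $I$ to its covariance, and produces the cumulant generating function~\eqref{eq:cgf}. Also add an independent $N(0,\varepsilon I)$ vector.

From now on $W$ denotes the result. Let $\mu$ be its law, $p$ its density, and $\Lambda$ its cumulant generating function. Its covariance is
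\[
\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2),\qquad\sigma_1\ge\dots\ge\sigma_d\ge1.
\]
Put $\Delta=\sigma_1\cdots\sigma_d$, $V=\Lambda^*$, $Z=\int e^{-V}$, and $q=e^{-V}/Z$. Let $\nu$ be the law with density $q$.

It suffices to couple $\mu$ and $\nu$ within a distance that depends only on $d$. Indeed, as $\varepsilon\downarrow0$, $V$ increases to the conjugate of~\eqref{eq:cgf}. Both laws converge weakly, and any limit point of the couplings satisfies the same distance bound.

The tilted density $p_\theta(x)=e^{\theta\cdot x-\Lambda(\theta)}p(x)$ has mean $\nabla\Lambda(\theta)$ and covariance $\Sigma_\theta=\nabla^2\Lambda(\theta)$. Under the tilt, the summands stay independent and keep their supports, and the Gaussian summand keeps its covariance. Changing the tilt from $\phi$ to $\theta$ multiplies the law of a bounded summand by a density between $e^{-|\theta-\phi|}$ and $e^{|\theta-\phi|}$. Since a variance is a minimal mean square deviation,
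\begin{equation}\label{eq:hess}
e^{-|\theta-\phi|}\Sigma_\phi\preceq\Sigma_\theta\preceq e^{|\theta-\phi|}\Sigma_\phi.
\end{equation}
Integrating twice gives
\begin{equation}\label{eq:breg}
e^{-|\theta|}\Lambda(\phi)\le\Lambda(\theta+\phi)-\Lambda(\theta)-\phi\cdot\nabla\Lambda(\theta)\le e^{|\theta|}\Lambda(\phi).
\end{equation}

Write $\jb\theta=(1+|\theta|^2)^{1/2}$. For $a\ge0$, define
\[
\Lambda_a(\theta)=\Lambda(\theta)+a\jb\theta,\qquad V_a=\Lambda_a^*,\qquad m_a=e^{-V_a}/\Delta.
\]
Below, $c$ and $C$ denote positive constants that depend only on $d$ and on such indices $a$. The indices we use depend only on $d$.

Each $\Lambda_a$ is smooth and strongly convex, so $\nabla V_a=(\nabla\Lambda_a)^{-1}$ is a diffeomorphism of $\R^d$. Testing the supremum that defines $V_a(x)$ at $\theta=\nabla V_{a+t}(x)$ gives
\begin{equation}\label{eq:gain}
m_a(x)\le e^{-t\jb{\nabla V_{a+t}(x)}}\,m_{a+t}(x),\qquad t\ge0.
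\end{equation}
Thus raising the index absorbs factors that are exponential in the tilt.

If $|\Sigma^{1/2}\phi|=1$, then $|\phi|\le1$, and~\eqref{eq:hess} gives $\Lambda(\phi)\ge1/(2e)>1/6$. By convexity, $\Lambda(\phi)\ge(|\Sigma^{1/2}\phi|-1)/6$ for all $\phi$. The lower bound in~\eqref{eq:breg} remains valid when the middle expression is formed with $\Lambda_a$. Taking conjugates, we obtain
\begin{equation}\label{eq:flat}
V_a(x+z)\le V_a(x)+\theta\cdot z+1\qquad\text{if }\theta=\nabla V_a(x)\text{ and }|\Sigma^{-1/2}z|\le e^{-|\theta|}/6.
\end{equation}
The case $a=0$, $x=0$ shows that $Z\ge c\Delta$.

The first $n$ coordinates of $W$ form a vector of the same kind. We denote its associated functions by $p^n$, $\Lambda_a^n=\Lambda_a(\cdot,0)$, $V_a^n$, $V^n=V^n_0$, and $m_a^n=e^{-V_a^n}/(\sigma_1\cdots\sigma_n)$. All statements about $p$, $V_a$, and $m_a$ apply to them. In contrast, $q^n$ denotes the \emph{marginal} of $q$, which need not be proportional to $e^{-V^n}$.

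\subsection{Fourier estimates}

\begin{lem}\label{lem:fourier}
Let $Y$ be a finite sum of independent vectors of spread at most $1$ and an independent Gaussian vector. Let $S$ be its covariance.
\begin{enumerate}
\item[(i)] $\sup_x\Prob(|Y-x|\le1)\le C\det(I+S)^{-1/2}$.
\item[(ii)] $\Prob(|Y-\E Y|\le C)\ge c\det(I+S)^{-1/2}$.
\item[(iii)] Suppose that $Y$ has a bounded density $p_Y$, and let $\gamma$ be the Gaussian density with the same mean and covariance. For every compactly supported $C^1$ function $G$,
\[
\Big|\int G\,(p_Y-\gamma)\Big|\le C\big(\|p_Y\|_\infty+(\det S)^{-1/2}\big)\int|\nabla G|.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Center the summands, so that the bounded ones satisfy $|X_i|\le1$. Let $|\xi|\le1$, $s_i=\E(\xi\cdot X_i)^2$, and $s(\xi)=\xi^\top S\xi$. The characteristic function of $X_i$ is within $|\xi|s_i/6$ of $1-s_i/2$. It therefore has modulus at most $e^{-s_i/3}$ and is within $|\xi|s_i/3$ of $e^{-s_i/2}$. Telescoping the product, the characteristic function $\varphi$ of $Y$ satisfies
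\begin{equation}\label{eq:cf}
|\varphi(\xi)|\le e^{-s/3},\qquad|\varphi(\xi)-e^{-s/2}|\le|\xi|\,s\,e^{-s/3}\qquad(|\xi|\le1).
\end{equation}
For fixed $t>0$, the integral of $e^{-ts}$ over a fixed ball about the origin is comparable to $\det(I+S)^{-1/2}$. Part (i) now follows from Esseen's inequality~\cite{esseen}, $\sup_x\Prob(|Y-x|\le1)\le C\int_{|\xi|\le1}|\varphi|$.

For (ii) we use a test function of the type found in~\cite{cohn}. Let $\chi(\xi)=(1-|\xi|^2)_+^3$. With $t=(1-|\xi|^2)_+$,
\[
\chi_1:=\operatorname{tr}\nabla^2\chi+T^2\chi=t\,[24(1-t)-6dt+T^2t^2],
\]
which is nonnegative for a large constant $T$. The function $F=\chi_1*\chi$ is continuous, nonnegative, supported in $2\B$, and positive at $0$. Its Fourier transform is $\widehat F(x)=(T^2-|x|^2)\widehat\chi(x)^2$, with $\widehat\chi$ real. Hence $\widehat F\le C\mathbf 1_{T\B}$. For $0<h\le1/2$, \eqref{eq:cf} gives
\[
C\,\Prob(|Y|\le T/h)\ge\E\widehat F(hY)=\int F(\xi)\varphi(h\xi)\,d\xi\ge(c-Ch)\det(I+h^2S)^{-1/2}.
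\]
Taking $h$ to be a small constant proves (ii).

For (iii), fix a Schwartz function $\omega$ with $\int\omega=1$ and with $\widehat\omega$ supported in $\B$. Since $\|G-G*\omega\|_1\le C\int|\nabla G|$, the contribution of $G-G*\omega$ obeys the stated bound. For $G*\omega$, use Plancherel's identity, the inequality $|\xi||\widehat G(\xi)|\le\int|\nabla G|$, and~\eqref{eq:cf}. This contribution is at most $C\int|\nabla G|\cdot\int se^{-s/3}d\xi\le C(\det S)^{-1/2}\int|\nabla G|$.
\end{proof}

\subsection{Comparison up to constant factors}

\begin{lem}\label{lem:rough}
Let $1\le n\le d$ and $a\ge0$.
\begin{enumerate}
\item[(i)] For $x'\in\R^{n-1}$ and $\theta=(\theta',\theta_n)\in\R^n$,
\begin{equation}\label{eq:fiber}
\int_\R e^{\theta_ns-V_a^n(x',s)}\,ds\le C\sigma_n\,e^{\Lambda^n_{a+1}(\theta)-\theta'\cdot x'}.
\end{equation}
In particular, $\int m_a^n(x',s)\,ds\le Cm_{a+1}^{n-1}(x')$.
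\item[(ii)] $p^n\le Cm^n_{2d}$ and $q^n\le Cm^n_{2d}$.
\item[(iii)] $m_a(x)\le C\min\{\mu(x+C\B),\,\nu(x+C\B)\}$ for all $x\in\R^d$, and $\int m_a^n\le C$.
\item[(iv)] $\big|\ln\big(q^n(x)e^{V^n(x)}/q^n(0)\big)\big|\le d\,|\nabla V^n(x)|$ for all $x\in\R^n$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $\tau=e^{-|\theta|/2}/\sigma_n\le1$. Test the supremum that defines $V_a^n$ at $(\theta',\theta_n\pm\tau)$, and expand $\Lambda^n$ using~\eqref{eq:hess}. This gives
\[
V_a^n(x',s)\ge\theta\cdot(x',s)-\Lambda_a^n(\theta)+\tau\,|s-\partial_n\Lambda^n(\theta)|-a-2.
\]
Integration in $s$ yields~\eqref{eq:fiber}. For the last claim, put $\theta_n=0$ and minimize over $\theta'$.

(ii) Under the tilt $\theta$, one of the uniform vectors has density at most $e^{\sqrt d|\theta|}$ on its cube. The covariance $S$ of the rest of the sum satisfies $I+S\succeq\Sigma_\theta\succeq e^{-|\theta|}\Sigma$. Lemma~\ref{lem:fourier}(i) therefore gives
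\begin{equation}\label{eq:sup}
\|p_\theta\|_\infty\le Ce^{2d|\theta|}/\Delta.
\end{equation}
Hence $p(x)\le Ce^{\Lambda_{2d}(\theta)-\theta\cdot x}/\Delta$ for every $\theta$, that is, $p\le Cm_{2d}$. The same argument applies to $p^n$. Since $Z\ge c\Delta$, we have $q\le Cm_0$, and repeated use of (i) bounds $q^n$.

(iii) Let $y=\nabla\Lambda(\theta)$. Apply Lemma~\ref{lem:fourier}(ii) to $p_\theta$, use $I+\Sigma_\theta\preceq2e^{|\theta|}\Sigma$, and undo the tilt. For some $t$ that depends only on $d$,
\begin{equation}\label{eq:lower}
\mu(y+t\B)\ge c\,e^{-V(y)-t|\theta|}/\Delta.
\end{equation}
Given $x$, take $\theta=\nabla V_{a+t}(x)$. Then $x=y+(a+t)\theta/\jb\theta$ and $V_{a+t}(x)=V(y)-(a+t)/\jb\theta$. By~\eqref{eq:gain} and~\eqref{eq:lower},
\[
m_a(x)\le Ce^{-V(y)-t|\theta|}/\Delta\le C\mu\big(x+(a+2t)\B\big).
\]
Integrating gives $\int m_a\le C$, and likewise $\int m_a^n\le C$. In particular $Z\le C\Delta$. Now~\eqref{eq:flat}, applied on the ball $|z|\le e^{-|\theta|}/6$, shows that~\eqref{eq:lower} also holds for $\nu$, with $t=d+1$. The same argument then gives the bound for $\nu$.

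(iv) Put $\theta=(\nabla V^n(x),0)\in\R^d$, $y=\nabla\Lambda(\theta)$, and $t=e^{|\theta|}$. The first $n$ coordinates of $y$ are $x$, and $V(y)=V^n(x)$. By convexity, the middle expression of~\eqref{eq:breg} lies between $\Lambda(\phi/t)$ and $\Lambda(t\phi)$. Taking conjugates gives
\[
V(z/t)\le V(y+z)-V^n(x)\le V(tz)\qquad\text{for }z\in\{0\}\times\R^{d-n}.
\]
Exponentiate and integrate over $z$.
\end{proof}

\subsection{A gradient estimate with a remainder}

\begin{lem}\label{lem:weak}
For $1\le n\le d$ and every bounded $C^1$ function $f$ on $\R^n$,
\[
\Big|\int f\,(p^n-q^n)\Big|\le C\int\Big(|\nabla f|+\frac{|f|}{\sigma_n}\Big)\,m^n_{6d}.
\]
\end{lem}
\begin{proof}
We work in $\R^n$ and drop the superscripts, so that $q$ now means $q^n$ and $\Delta=\sigma_1\cdots\sigma_n$. Put $\lambda=1/\sigma_n\le1$, $a=6d$, and $w=\min\{1,|\nabla V|\}$.

By~\eqref{eq:hess}, $\nabla^2V\preceq e^{|\nabla V|}\lambda^2I$. A continuity argument along the segment from $x_0$ to $x$ gives
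\begin{equation}\label{eq:lip}
|\nabla V(x_0)|\le1,\quad|x-x_0|\le e^{-2}/\lambda\quad\Longrightarrow\quad|\nabla V(x)-\nabla V(x_0)|\le e^2\lambda^2|x-x_0|\le\lambda.
\end{equation}

\emph{Step 1: localization.} Take a smooth partition of unity $(\chi_j)$ with bounded overlap, with supports of diameter at most $e^{-2}/\lambda$, and with $|\nabla\chi_j|\le C\lambda$. Put $c_0=(2\pi)^{n/2}\Delta\,q(0)$. Since $V_a(0)=-a$, Lemma~\ref{lem:rough}(ii) gives $c_0\le C$.

Suppose that the support of $\chi_j$ contains a point $x_0$ at which $\theta=\nabla V(x_0)$ has norm at most $1$. On this support, \eqref{eq:hess} and~\eqref{eq:lip} give, with $z=x-x_0$,
\[
V(x)=V(x_0)+\theta\cdot z+\tfrac12z^\top\Sigma_\theta^{-1}z+O(\lambda),\qquad z^\top\Sigma_\theta^{-1}z\le1,\qquad|\theta|\le w(x)+\lambda.
\]
Let $E(x)=e^{-V(x_0)-\theta\cdot z}$, so that $p=Ep_\theta$. Let $\gamma$ be the density of $N(x_0,\Sigma_\theta)$. We have $\det\Sigma_\theta=\Delta^2e^{O(|\theta|)}$. Together with Lemma~\ref{lem:rough}(iv), this shows that on the support
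\[
E\le Ce^{-V},\qquad|c_0E\gamma-q|\le C(\lambda+w)\,m_0.
\]
Apply Lemma~\ref{lem:fourier}(iii) to $p_\theta$ and $G=f\chi_jE$, using~\eqref{eq:sup}. Since $m_0\le m_a$, we obtain
\[
\Big|\int f\chi_j\,(c_0p-q)\Big|\le C\int_{\operatorname{supp}\chi_j}\big(|\nabla f|+(\lambda+w)|f|\big)\,m_a.
\]
For every other $j$, we have $w=1$ on the support, and the same inequality follows from Lemma~\ref{lem:rough}(ii). Summing over $j$,
\begin{equation}\label{eq:local}
\Big|\int f\,(c_0p-q)\Big|\le C\int\big(|\nabla f|+(\lambda+w)|f|\big)\,m_a.
\end{equation}

\emph{Step 2: a Hardy inequality.} Now let $\theta=\theta(x)=\nabla V_a(x)$. We claim that $w\le C|\theta|$. This is clear if $|\theta|\ge e^{-2}/a$. Otherwise $x_0=\nabla\Lambda(\theta)$ satisfies $|x-x_0|\le a|\theta|\le e^{-2}$, and~\eqref{eq:lip} gives $|\nabla V(x)|\le(1+e^2a)|\theta|$.

Consider the vector field $u(x)=\theta/(\lambda^2+|\theta|^2)^{1/2}$. It satisfies $|u|\le1$ and $u\cdot\theta\ge|\theta|-\lambda$. Let $H_\lambda$ be the Hessian of $(\lambda^2+|\theta|^2)^{1/2}$ with respect to $\theta$. Then
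\[
\operatorname{div}u=\operatorname{tr}\big(H_\lambda(\Sigma_\theta+aH_1)^{-1}\big).
\]
The eigenvalues of $H_\lambda$ are $\lambda^2(\lambda^2+|\theta|^2)^{-3/2}$ along $\theta$ and $(\lambda^2+|\theta|^2)^{-1/2}$ orthogonally to $\theta$. If $|\theta|\le1$, then $H_\lambda\preceq I/\lambda$ and $\Sigma_\theta^{-1}\preceq e\lambda^2I$, so $\operatorname{div}u\le ed\lambda$. If $|\theta|\ge1$, then $H_\lambda\preceq3H_1$, so $\operatorname{div}u\le3d/a\le|\theta|/2$. In both cases,
\[
-\operatorname{div}(u\,m_a)=(u\cdot\theta-\operatorname{div}u)\,m_a\ge(|\theta|/2-C\lambda)\,m_a.
\]
Multiply by $|f|$ and integrate by parts. A cutoff at infinity can be removed because $f$ and $u$ are bounded and $m_a$ is integrable. We obtain
\[
\int w|f|\,m_a\le C\int|\theta||f|\,m_a\le C\int(|\nabla f|+\lambda|f|)\,m_a.
\]

\emph{Step 3: normalization.} Step 2 removes $w$ from~\eqref{eq:local}. Taking $f=1$ then gives $|c_0-1|\le C\lambda$. Since $p\le Cm_a$, we may replace $c_0$ by $1$.
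\end{proof}

\subsection{Removing the remainder}

\begin{lem}\label{lem:strong}
Let $a_n=6d+1+2n$. For $0\le n\le d$ and every bounded $C^1$ function $f$ on $\R^n$,
\[
\Big|\int f\,(p^n-q^n)\Big|\le C\int|\nabla f|\,m^n_{a_n}.
\]
\end{lem}
\begin{proof}
We use induction on $n$. For $n=0$ both sides vanish. Let $n\ge1$ and $a=a_n$. For $x'\in\R^{n-1}$, put
\[
\vartheta=\nabla V_a^{n-1}(x'),\qquad y=\partial_n\Lambda^n(\vartheta,0),\qquad\ell=\tfrac16\sigma_ne^{-\jb\vartheta},\qquad\mathcal I=[y-\ell,y+\ell].
\]
Then $\nabla V_a^n(x',y)=(\vartheta,0)$. Hence $y$ minimizes $V_a^n(x',\cdot)$, and the minimum is $V_a^{n-1}(x')$. By~\eqref{eq:flat},
\begin{equation}\label{eq:ridge}
V_a^n(x',t)\le V_a^{n-1}(x')+1\qquad(t\in\mathcal I).
\end{equation}
Define the bounded $C^1$ function
\[
h(x')=\frac12\int_{-1}^1f(x',y+\ell s)\,ds.
\]
We claim that
\begin{equation}\label{eq:two}
\frac1{\sigma_n}\int|f-h|\,m^n_{6d}\le C\int|\nabla f|\,m_a^n,\qquad\int|\nabla h|\,m_{a-2}^{n-1}\le C\int|\nabla f|\,m_a^n.
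\end{equation}

For the first bound, fix $x'$. The difference $|f(x',s)-h(x')|$ is at most the integral of $|\partial_nf|$ over the convex hull of $\mathcal I\cup\{s\}$. By Fubini's theorem,
\[
\int|f(x',s)-h(x')|\,e^{-V_{6d}^n(x',s)}ds\le\int|\partial_nf(x',t)|\,M(t)\,dt.
\]
Here $M(t)$ is the integral of $e^{-V_{6d}^n(x',\cdot)}$ over $[t,\infty)$ if $t$ lies to the right of $\mathcal I$, over $(-\infty,t]$ if $t$ lies to the left, and over $\R$ if $t\in\mathcal I$.

For $t\notin\mathcal I$, apply~\eqref{eq:fiber} with $\theta=\nabla V_a^n(x',t)$. Since $\theta_n$ has the sign of $t-y$, we have $\theta_ns\ge\theta_nt$ on the range of integration. Together with $\Lambda^n_{6d+1}\le\Lambda^n_a$, this gives
\[
M(t)\le C\sigma_ne^{-V_a^n(x',t)}.
\]
For $t\in\mathcal I$, the same bound follows from~\eqref{eq:fiber} with $\theta=(\vartheta,0)$ and from~\eqref{eq:ridge}. Integrating over $x'$ proves the first bound in~\eqref{eq:two}.

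The second bound is trivial for $n=1$, so let $n\ge2$. Write
\[
\nabla^2\Lambda^n(\vartheta,0)=\begin{pmatrix}S&v\\v^\top&s_0\end{pmatrix},\qquad Q=\nabla^2\Lambda_a^{n-1}(\vartheta)\succeq S.
\]
The Jacobian of $\vartheta$ is $Q^{-1}$, and $\nabla y=Q^{-1}v$. By~\eqref{eq:hess} and the Schur complement inequality,
\[
\|Q^{-1}\|\le e^{|\vartheta|}/\sigma_{n-1}^2,\qquad v^\top Q^{-1}v\le v^\top S^{-1}v\le s_0\le e^{|\vartheta|}\sigma_n^2.
\]
Since $\sigma_{n-1}\ge\sigma_n\ge1$, it follows that $|\nabla y|\le e^{|\vartheta|}$ and $|\nabla\ell|\le1$. Differentiating $h$ and using~\eqref{eq:ridge},
\[
|\nabla h(x')|\le\frac{2+e^{|\vartheta|}}{2\ell}\int_{\mathcal I}|\nabla f(x',t)|\,dt
\le\frac C{\sigma_n}\,e^{2\jb\vartheta+V_a^{n-1}(x')}\int|\nabla f(x',t)|\,e^{-V_a^n(x',t)}dt.
\]
By~\eqref{eq:gain}, $m_{a-2}^{n-1}\le e^{-2\jb\vartheta}m_a^{n-1}$. Multiplying and integrating over $x'$ proves the second bound.

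Finally, decompose
\[
\int f\,(p^n-q^n)=\int(f-h)(p^n-q^n)+\int h\,(p^{n-1}-q^{n-1}).
\]
Apply Lemma~\ref{lem:weak} to the first term and the induction hypothesis to the second. Since $a-2=a_{n-1}\ge6d+1$, Lemma~\ref{lem:rough}(i) gives $\int|\nabla h|\,m_{6d}^n\le C\int|\nabla h|\,m_{a-2}^{n-1}$. By~\eqref{eq:two}, every resulting term is at most $C\int|\nabla f|\,m_a^n$.
\end{proof}

\subsection{The coupling}

By mollification, Lemma~\ref{lem:strong} with $n=d$ holds for bounded Lipschitz functions. Combine it with Lemma~\ref{lem:rough}(iii) and Fubini's theorem. We obtain constants $T,s>0$, depending only on $d$, such that
\begin{equation}\label{eq:layer}
\Big|\int f\,d\mu-\int f\,d\nu\Big|\le T\operatorname{Lip}(f)\,\min\{\mu(E^s),\nu(E^s)\}
\end{equation}
whenever $\nabla f$ vanishes outside the closed set $E$.

Let $F$ be a nonempty closed set, and put $t(x)=\operatorname{dist}(x,F)$ and $\kappa=4s+2T$. Let $f_1$ equal $1$ for $t\le2s$, equal $0$ for $t\ge2s+T$, and be affine in $t$ in between. Define $f_2$ in the same way, with thresholds $3s+T$ and $3s+2T$. Both functions are $1/T$-Lipschitz. Using $\mu$ on the right of~\eqref{eq:layer} for $f_1$, and $\nu$ for $f_2$,
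\begin{align*}
\int f_1\,d\mu-\int f_1\,d\nu&\le\mu(s\le t\le3s+T)\le\int f_2\,d\mu-\mu(F),\\
\int f_2\,d\mu-\int f_2\,d\nu&\le\nu(2s+T\le t\le\kappa)\le\nu(F^\kappa)-\int f_1\,d\nu.
\end{align*}
Adding these inequalities gives
\[
2\mu(F)\le\mu(F)+\int f_1\,d\mu\le\nu(F^\kappa)+\int f_2\,d\nu\le2\nu(F^\kappa).
\]
Strassen's theorem~\cite{strassen} states that if $\mu(F)\le\nu(F^\kappa)$ for every closed set $F$, then $\mu$ and $\nu$ have a coupling at distance at most $\kappa$. This proves Theorem~\ref{thm:coupling} with $\kappa_d=\kappa+6\sqrt d$. \qed

\section{Proof of Theorem~\ref{thm:risk}}

Since $\zeta(\cdot,\Ob)$ is concave on $\Ob$, the set $\{(x,t):t\ge0,\ \zeta(x,\Ob)>t\}$ is convex. For a log-concave vector $L$, it follows that
\[
S(y,t)=\Prob\big(\zeta(y+L,\Ob)>t\big)
\]
is jointly log-concave on $\R^d\times[0,\infty)$.

\emph{Sufficiency in (a).} Suppose that $H(s)=1/\psi(e^{-s})$ is convex. It is also nondecreasing, so $1/\psi(S)=H(-\ln S)$ is convex on the convex set $\{S>0\}$. Given $y_0,y_1$ and $y=(1-\lambda)y_0+\lambda y_1$, consider
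\[
f_0=\psi(S(y_0,\cdot)),\qquad f_1=\psi(S(y_1,\cdot)),\qquad f=\psi(S(y,\cdot)),
\]
extended by zero to $t<0$. These functions satisfy the hypothesis of the Borell--Brascamp--Lieb inequality in Section~\ref{sec:prelim}. By~\eqref{eq:distortion}, their integrals are the risks at $y_0$, $y_1$, and $y$. Hence the risk is quasi-concave.

\emph{Necessity in (a).} Let $X$ be a standard exponential variable. In the plane, take $L=(X/\tau,0)$, $\Ob=[0,M]^2$, and $y=(-s/\tau,h)$, where $s\ge0$ and $h>0$. As $M\to\infty$, the depth increases to $\min\{(X-s)_+/\tau,\,h\}$. As $\tau\downarrow0$, this increases to $h\mathbf 1_{\{X>s\}}$. Since $\psi$ is continuous on $(0,1]$, the risks converge to $h\,\psi(e^{-s})$.

If $\rho_\psi$ preserves convexity, these risks are quasi-concave in $(s,h)$, and so is their pointwise limit. The set $\{(s,h):h\,\psi(e^{-s})\ge1\}$ is therefore convex. This set is the epigraph of $H$.

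\emph{Part (b).} Fix $z>0$ and $s\in\R$. Then
\[
\E\,g^*\big(\zeta(y+L,\Ob)/z-s\big)=g^*(-s)+\frac1z\int_0^\infty(g^*)'(t/z-s)\,S(y,t)\,dt.
\]
The integrand is jointly log-concave in $(y,t)$, so the integral is log-concave in $y$. The left side is therefore quasi-concave in $y$. By~\eqref{eq:gentropic}, the risk is an infimum of quasi-concave functions, and so it is quasi-concave. \qed

\end{document}
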